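# A Short Proof of the Regret Bound for Bandits with History

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the stochastic multi-armed bandit problem in which some rewards are observed before play begins. Shivaswamy and Joachims bounded the regret of their algorithm HUCB1 in this setting, and concluded that logarithmically many past observations make the regret constant. We give a shorter proof of their bound, with all its constants. Each pull of a suboptimal arm is labelled by two pull counts, and one application of Hoeffding's inequality bounds the probability that a label occurs. The proof needs no case analysis of failed confidence intervals and no sum over rounds.

## 1 Introduction

A bandit algorithm is often deployed when data about its arms already exist. Shivaswamy and Joachims [11] modelled this by giving each arm an arbitrary, fixed number of historic rewards. Their central result, Theorem 2 of [11], bounds the expected number of times that HUCB1, a variant of UCB1 [2], pulls a suboptimal arm. Later work uses this bound as a tool [4] and as a benchmark [6]. It is the subject of this paper; we do not treat the two other algorithms of [11].

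The original proof follows Auer, Cesa-Bianchi and Fischer [2]. The simplest arguments we know that adapt to HUCB1 are that of Bubeck and Cesa-Bianchi [5, Theorem 2.1] and the decomposition of Garivier and Cappé [7, Section 6]. Short proofs based on a single good event are also known, both with history [3] and without it [10]. They concern indices whose confidence level is fixed in terms of the horizon, so they do not cover HUCB1.

Our proof combines devices that have appeared separately. The cutoff on the sample size is from [2]. Indexing pulls by their number instead of their time is used in [7, Lemma 7]. Audibert, Munos and Szepesvári [1] bound the time from below by a sum of two pull counts in their tail estimates. Kalvit and Zeevi [9] apply concentration directly to a difference of two empirical means when studying the sampling rates of UCB1.

Together these devices reduce the analysis to one chain of inequalities and one series. We are not aware of an earlier proof of the bound in this form. The only result we import is Hoeffding's inequality, together with the lemma behind it.

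## 2 Problem Definition and Notation

There are $K$ arms. Arm $i$ has a sequence of independent, identically distributed rewards in $[0,1]$ with mean $\mu_i$. The first $H_i\ge 0$ of them form its history and are known at the start. Each pull of the arm reveals the next one. We write $\bar X^h_{i,s}$ for the average of the first $H_i+s$ rewards in the sequence, and $T_i(t)$ for the number of pulls of arm $i$ in rounds $1,\dots,t$.

Fix an arm $*$ of largest mean and let $\Delta_i:=\mu_*-\mu_i$. The regret after $n$ rounds equals $\sum_i\Delta_i\,\mathbf E[T_i(n)]$, so it suffices to bound $\mathbf E[T_j(n)]$ when $\Delta_j>0$.

Let $\bar Y$ and $\bar Z$ be averages of $p\ge1$ and $q\ge1$ random variables in $[0,1]$, all independent, and put $D:=\bar Y-\bar Z$. Hoeffding's inequality [8, Theorem 2 and its corollary] states that
$$\mathbf P[D-\mathbf E D\ge x]\le \exp\left(-\frac{2x^2}{1/p+1/q}\right)\qquad(x\ge0).$$
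In particular, for every $m\ge1$,
$$\mathbf P\left[D-\mathbf E D\ \ge\ \sqrt{\frac{2\ln m}{p}}+\sqrt{\frac{2\ln m}{q}}\,\right]\le m^{-4},\tag{1}$$
because the square of this threshold is at least $2(1/p+1/q)\ln m$.

In the standard model different arms are independent, and (1) applies to any two of them. This assumption can be dropped: Appendix A shows that (1) holds under any dependence between the two samples.

## 3 The Conventional Argument

We recall the earlier proofs for comparison only.

In [2, 5, 11], a pull of arm $j$ is attributed to one of three causes: arm $j$ has few samples, arm $j$ is overestimated, or arm $*$ is underestimated. The last two are then bounded separately. In [2, 11] each leads to a triple sum over the round and both sample sizes. In [5] each leads to a union bound over one sample size, followed by a sum over rounds. The proof in [7] splits on whether arm $*$ is underestimated. It counts one part by rounds and the other by pulls, with a deviation estimate for each.

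All of these proofs ask which of the two estimates went wrong. We can skip that question, since the algorithm's choice between two arms depends on their estimates only through the difference.

## 4 Algorithm and Analysis

### 4.1 HUCB1: Counting Pulls by Their Labels

> **Algorithm 1 – HUCB1 [11].** In round $t$, give arm $i$ the bonus
> $$r_i:=\sqrt{\frac{2\ln(t+H_i)}{H_i+T_i(t-1)}}$$
> and pull an arm whose index $\bar X^h_{i,T_i(t-1)}+r_i$ is largest.

As usual, an arm with no observations has index $+\infty$. Ties are broken arbitrarily.

**Theorem 1** *Let $\Delta_j>0$ and $n\ge1$. Put $u:=8\ln(n+H_j)/\Delta_j^2$ and $h:=\min(H_j,H_*)$. Then HUCB1 satisfies*
$$\mathbf E[T_j(n)]\ \le\ \max(0,\,1+u-H_j)+\sum_{k=1}^{\infty}\frac{k}{(k+h)^4}.\tag{2}$$

**Proof** Label a pull of arm $j$ in round $t\le n$ by $(a,b):=(T_j(t-1),T_*(t-1))$, and write
$$p:=H_j+a,\qquad q:=H_*+b,\qquad m:=a+b+1+h.$$
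No two pulls of arm $j$ have the same $a$, so at most $\max(0,1+u-H_j)$ of them have $p\le u$.

Consider a pull with $p>u$. Arm $j$ has a finite index, hence so does arm $*$, and thus $p,q\ge1$. We have
$$\bar X^h_{j,a}-\bar X^h_{*,b}+\Delta_j\ \ge\ r_*-r_j+\Delta_j\ \ge\ r_j+r_*\ \ge\ \sqrt{\frac{2\ln m}{p}}+\sqrt{\frac{2\ln m}{q}}.\tag{3}$$
The first step holds because arm $j$ was chosen. The second holds because $p>u$ gives $2r_j\le\Delta_j$. The third holds because $t\ge a+b+1$.

For a fixed label $(a,b)$, the two ends of (3) involve neither the round nor the algorithm. By (1), the inequality between them has probability at most $m^{-4}$. Each label occurs at most once, so the expected number of pulls with $p>u$ is at most
$$\sum_{a,b\ge0}\frac1{(a+b+1+h)^{4}}=\sum_{k=1}^\infty\frac{k}{(k+h)^4}.\qquad\blacksquare$$

### 4.2 The Effect of Historic Data

The bound of [11] is a weakening of (2).

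**Corollary 2 (Theorem 2 of [11])** *With $l^+:=\max\left(0,\ 8\ln(n+H_j)/\Delta_j^2-H_j\right)$,*
$$\mathbf E[T_j(n)]\le 1+l^++\frac{\pi^2(1+6H_j)}{6(2H_j+1)^2}+\frac{\pi^2(1+6H_*)}{6(2H_*+1)^2}.$$

**Proof** The first term of (2) is at most $1+l^+$. Since $(k+h)^4\ge k^3(1+h)$ and $(2h+1)^2\le(1+h)(1+6h)$, the series is at most
$$\frac{\pi^2}{6(1+h)}\le\frac{\pi^2(1+6h)}{6(2h+1)^2}.$$
This is one of the two fractions in the statement, and the other is positive. ∎

Suppose that $H_j\ge1+u$, which requires only a logarithmic amount of history. The first term of (2) then vanishes, and $\mathbf E[T_j(n)]\le\pi^2/6$. If also $H_*\ge1$, then
$$\mathbf E[T_j(n)]\le\sum_{k\ge1}\frac1{(k+h)^{3}}\le\int_h^\infty\frac{dx}{x^3}=\frac1{2h^2}.$$
So at any fixed horizon the regret tends to zero as all the histories grow. This property is asserted in [11], although the additive $1$ in Corollary 2 prevents reading it off from that bound.

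## 5 Discussion

The proof in [5] is already short, so the saving over it is necessarily modest. Its three-way case analysis is replaced by the chain (3), and its two families of bad events become one. Its two union bounds, and the sums over rounds that follow them, become one count of labels. Compared with [11], we also avoid the triple sums and the estimate for partial sums of $\sum_t t^{-2}$.

No work has been moved into the cited inequality, which concerns samples of fixed size. The adaptivity of the algorithm is handled entirely by two facts: a label is never used twice, and the label $(a,b)$ cannot occur before round $a+b+1$.

We do not claim the $O(h^{-2})$ remainder as a separate advance, since adapting [5] also gives a series of that order.

## 6 Conclusions

We proved the HUCB1 bound for every horizon and every distribution of history over the arms, using one application of Hoeffding's inequality. Setting all $H_i=0$ gives an equally short proof of the classical UCB1 bound of [2].

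## A Appendix: Inequality (1) for Dependent Arms

Here we assume independence only within each sample. The convexity argument is Hoeffding's [8, Section 5].

**Proof** Put $U:=\sqrt p\,(\bar Y-\mathbf E\bar Y)$, $V:=\sqrt q\,(\mathbf E\bar Z-\bar Z)$ and $c:=\sqrt{2\ln m}$. The event in (1) is $wU+(1-w)V\ge c$, where $w:=p^{-1/2}/(p^{-1/2}+q^{-1/2})$.

Hoeffding's lemma [8] states that $\mathbf E\,e^{\lambda(X-\mathbf EX)}\le e^{\lambda^2/8}$ for $X\in[0,1]$ and real $\lambda$. Multiplying within each sample shows that $\mathbf E\,e^{\lambda U}$ and $\mathbf E\,e^{\lambda V}$ are at most $e^{\lambda^2/8}$. By convexity of the exponential, so is $\mathbf E\,e^{\lambda(wU+(1-w)V)}$. Markov's inequality with $\lambda=4c$ bounds the probability of the event by $e^{-2c^2}=m^{-4}$. ∎
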